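# Bilinear factorizations subject to monomial equality constraints with a rank-deficient factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factorization $X=AS^T$ whose first factor obeys monomial equality constraints is known to be unique, and computable by an EigenValue Decomposition (EVD), when $S$ and a certain matrix built from $A$ have full column rank. We keep the hypothesis on $A$. We replace the hypothesis on $S$ by an inequality between the nullities of its column submatrices and a growth rate attached to $A$. The inequality is void when $S$ has full column rank. Under it the factorization is unique, and for constraints of fixed degree it can be computed with polynomially many exact arithmetic operations and one EVD.

Consider, for instance, the Canonical Polyadic Decomposition (CPD) of an $n\times n\times K$ tensor with $n\ge6$ even, $R=n^2/4$ terms and two generic factor matrices. The algorithm recovers every third factor of Kruskal rank at least $R-n/5$, whereas uniqueness can fail at Kruskal rank $R-n$. We also obtain uniqueness conditions, without an algorithm, for fixed $A$ and generic $S$.

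**Keywords:** tensor, canonical polyadic decomposition, monomial, uniqueness, rank deficiency, shrunk subspace, eigenvalue decomposition.

**MSC:** 15A23, 15A69

## 1. Introduction

Several models in signal processing express a data matrix as

$$X=a_1s_1^T+\cdots+a_Rs_R^T=AS^T,\qquad A\in\mathbb C^{I\times R},\quad S\in\mathbb C^{K\times R},\tag{1}$$

where every column $a$ of $A$ satisfies the same $N$ monomial equality constraints of degree $L\ge2$,

$$a_{p_1}\cdots a_{p_L}=a_{s_1}\cdots a_{s_L}.\tag{2}$$

The CPD is the case $A=B\odot C$, in which (2) expresses the vanishing of $2\times2$ minors. Harmonic retrieval and Binary Matrix Factorization (BMF) are further examples.

Sørensen, De Lathauwer and Sidiropoulos [1] proved that (1) is unique and can be computed by an EVD if both $S$ and a matrix $G_{\mathrm{MEC}}$ built from $A$ have full column rank. This extends the CPD results of [2, 3]. The hypothesis on $S$ rules out linearly dependent sources, and it rules out having fewer snapshots than sources. It is also the starting point of the method, because it makes $\operatorname{range}(A)$ equal to the observed space $\operatorname{range}(X)$.

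The other general results that we know of share this hypothesis. Domanov and De Lathauwer [4] give generic uniqueness conditions for structured factorizations. Johnston, Lovitz and Vijayaraghavan [5, Theorem 7] give a generic polynomial-time guarantee on irreducible nondegenerate varieties, which Dastidar, Weicht and Wein [6] sharpen for the CPD. All three require $K\ge R$.

Rank deficiency is better understood for the CPD itself, starting with Kruskal [7]. Domanov and De Lathauwer [8, 9, 10] treat it by means of compound matrices, with algorithms whose cost is exponential in $R-\operatorname{rank}(S)$. Sivan [11] gives a polynomial-time algorithm under the condition of Lovitz and Petrov [12]. For $n\times n\times K$ tensors that condition forces $R\le 2n-2$. Kothari, Moitra and Wein [13] approach rank $n+K$ when $K=O(n)$ and all three factors are generic.

In this paper we relax the hypothesis on $S$ for arbitrary constraints (2). We assume throughout that $G_{\mathrm{MEC}}$ has full column rank, and we attach to $A$ two growth rates $\mu'\le\mu$, computable in polynomial time for fixed $L$. Our main result consists of Theorems 4.2 and 5.3, which contain the theorem of [1] as a special case. They imply that if $S$ has Kruskal rank at least $R-h$ and

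$$\mu h<R\qquad\text{or}\qquad \mu'h+\binom{h+L-1}{L}<R,\tag{3}$$

then (1) is unique and can be computed with one EVD and a number of operations polynomial in $I^L$, $N$ and $K$. The exponent does not depend on $h$. For the CPD and for multidimensional harmonic retrieval we exhibit parameter ranges in which the admissible $h$ is optimal up to a constant factor (depending on the dimension in the latter case).

Our second contribution concerns uniqueness only, for fixed $A$ and generic $S$ (Theorem 4.5). For $n\times n\times K$ tensors whose first two factors satisfy condition $(\mathrm U_m)$ of [8], the bound $K\ge R-m+2$ can then be replaced by $K\ge R/(m-1)+4n$ (Theorem 6.2). The term $R/(m-1)$ cannot be lowered in general.

Several ideas are borrowed. Finding a subspace that contains unusually many points of a given finite set is the robust subspace recovery problem of Hardt and Moitra [14]. Tensor lifts were used for it in [15], and shrunk subspaces in [16]. Here the points are unknown and may range over a variety, so we count solutions of the linearized constraints instead. The optimization rests on [17], with a weighting familiar from quiver representations [18]. Dimension counts for generic sources go back at least to Wax and Ziskind [19].

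Section 2 reviews the two results on which we build. Section 3 links rank deficiency to the growth of a subspace function. Section 4 contains the identifiability conditions, Section 5 the algorithm, and Section 6 the applications.

### 1.1. Notation

We write $\otimes$, $\odot$ and $\circ$ for the Kronecker, Khatri–Rao and outer products, and $a^{\circ L}=a\circ\cdots\circ a$. The number of nonzero entries of $d$ is $\omega(d)$. The quotient map by a subspace $F$ is $\pi_F$.

For $J\subseteq\{1,\dots,R\}$, the matrix $S_J$ holds the columns indexed by $J$, and $\operatorname{null}(S_J)=|J|-\operatorname{rank}(S_J)$. We call $J$ *dependent* if $\operatorname{null}(S_J)\ge1$. The Kruskal rank $k_S$ is the largest $k$ such that any $k$ columns of $S$ are independent. We assume $R\ge2$ and set

$$U=\operatorname{range}(X),\qquad W=\operatorname{range}(A),\qquad \kappa=R-\operatorname{rank}(S).$$

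The factorization (1) is *unique* if every factorization of $X$ with at most $R$ terms that satisfies (2) consists of the same $R$ rank-one terms. *Generic* means outside a proper algebraic subset. All computations are in exact arithmetic.

## 2. Review of the full column rank case and of shrunk subspaces

### 2.1. The full column rank case

Let $\mathcal V\subseteq\mathbb C^I$ be the solution set of (2), and put $\delta=\dim\mathcal V-1$. Let $\mathcal M$ be the space of symmetric $I\times\cdots\times I$ tensors of order $L$ that satisfy $t_{p_1\dots p_L}=t_{s_1\dots s_L}$ for each of the $N$ constraints. Thus $a\in\mathcal V$ if and only if $a^{\circ L}\in\mathcal M$.

We identify a tensor $T$ with its $I\times I^{L-1}$ unfolding. For a subspace $E\subseteq\mathbb C^I$, define

$$\mathcal M(E)=\{T\in\mathcal M:\operatorname{range}(T)\subseteq E\},\qquad \phi(E)=\dim\mathcal M(E).$$

By symmetry, the elements of $\mathcal M(E)$ lie in $\operatorname{Sym}^L(E)$. According to [1, Lemma 4.3 and Proposition 5.4], the matrix $G_{\mathrm{MEC}}$ has full column rank if and only if

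$$\operatorname{rank}(A)=R\quad\text{and}\quad\phi(W)=R.\tag{G}$$

**Theorem 2.1** ([1, Theorems 4.5 and 5.6]). *If (G) holds and $S$ has full column rank, then (1) is unique. It can be computed by linear algebra on tensors of order at most $L+1$, including one EVD.*

Under (G), the space $\mathcal M(W)$ is spanned by the tensors $a_r^{\circ L}$. If $Ad\in\mathcal V$, then $d^{\circ L}$ must therefore be diagonal, and $\omega(d)\le1$. Hence (G) implies

$$\operatorname{rank}(A)=R,\quad\text{and }W\cap\mathcal V\text{ consists of the multiples of the columns of }A.\tag{4}$$

**Lemma 2.2.** *Assume (4). If (1) is not unique, then there is a subspace $\widehat W\ne W$ of dimension at most $R$ that contains $U$ and is spanned by vectors of $\mathcal V$.*

**Proof.** Let $X=\widehat A\widehat S^T$ be another factorization with at most $R$ terms, and put $\widehat W=\operatorname{range}(\widehat A)$. Suppose that $\widehat W=W$. Then $\widehat A$ has $R$ independent columns, and by (4) it equals $A$ up to scaling and permutation. This determines $\widehat S$, so the two factorizations have the same terms, a contradiction. ∎

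Some hypothesis beyond (G) is needed when $\kappa\ge1$. For example, if one coordinate occurs in no constraint, then any vector in $\ker(S)$ can be added to that row of $A$ without changing $X$.

### 2.2. Shrunk subspaces

For a space $\mathcal B$ of matrices and a subspace $\mathcal Z$, let $\mathcal B(\mathcal Z)$ be the sum of the images of $\mathcal Z$ under the elements of $\mathcal B$.

**Theorem 2.3** ([17, Theorem 1.5]). *Given a basis of a space $\mathcal B$ of complex $n\times n$ matrices, a subspace $\mathcal Z$ that maximizes $\dim\mathcal Z-\dim\mathcal B(\mathcal Z)$ can be found deterministically with $n^{O(1)}$ arithmetic operations.*

Rectangular matrices are handled by padding with zeros.

## 3. Link between rank deficiency and subspace growth

When $S$ is rank deficient, $U$ is a proper subspace of $W$. We will recognize $W$ by the behaviour of $\phi$. On the way from $U$ to $W$ it rises at a rate governed by $S$, and beyond $W$ at a rate governed by $A$.

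### 3.1. Growth beyond the range of $A$

For a subspace $F$, let $\mathcal M_F$ consist of the tensors in $\mathcal M$ that vanish when $\pi_F$ is applied in all $L$ modes. Put

$$\mathcal M_F(E)=\mathcal M_F\cap\mathcal M(E),\qquad \phi_F(E)=\dim\mathcal M_F(E).$$

The choice $F=\mathbb C^I$ gives back $\phi$. Under (G), let $\mu$ and $\mu'$ be the smallest numbers, not less than $1$, such that for every $E\supseteq W$,

$$\phi(E)\le R+\mu(\dim E-R),\qquad \phi_W(E)\le R+\mu'(\dim E-R).\tag{5}$$

These are the *growth rates* of $A$. They are finite and do not depend on $S$, and $\mu'\le\mu$.

**Lemma 3.1.** *Assume (G). If $E\supseteq W$ and $\dim E=R+j$, then*

$$\phi(E)\le R+\min\Big\{\mu j,\ \mu'j+\binom{j+L-1}{L}\Big\},\tag{6}$$

$$\phi_U(E)-\phi_U(W)\le\mu'j.\tag{7}$$

**Proof.** Applying $\pi_W$ in all modes maps $\mathcal M(E)$ into $\operatorname{Sym}^L(E/W)$, with kernel $\mathcal M_W(E)$. Together with (5), this gives (6).

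Since $U\subseteq W$, we have $\mathcal M_U(E)\subseteq\mathcal M_W(E)$. Also $\mathcal M_U(E)\cap\mathcal M(W)=\mathcal M_U(W)$. Hence $\mathcal M_U(E)/\mathcal M_U(W)$ embeds in $\mathcal M_W(E)/\mathcal M(W)$, which gives (7). ∎

### 3.2. Growth towards the range of $A$

Put $\beta=\binom{\kappa+L-1}{L}$.

**Lemma 3.2.** *Let $A$ have full column rank, and let $E$ contain $U$ but not $W$. Put $J=\{r:a_r\notin E\}$ and $i=\dim(E+W)-\dim E$. Then*

1. $1\le i\le\operatorname{null}(S_J)\le\kappa$;
2. $\phi(E+W)\ge\phi(E)+|J|$;
3. $\phi_U(E+W)\ge\phi_U(E)+|J|-\beta$.

**Proof.** We have $\pi_EA_JS_J^T=\pi_EX=0$. Therefore $\operatorname{rank}(\pi_EA_J)+\operatorname{rank}(S_J)\le|J|$. The first of these ranks equals $i$, which proves statement 1.

Let $T=\sum_{r\in J}\lambda_ra_r^{\circ L}$, an element of $\mathcal M(E+W)$. If $T\in\mathcal M(E)$, then

$$\sum_{r\in J}\lambda_r(\pi_Ea_r)(a_r\otimes\cdots\otimes a_r)^T=0.$$

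The Kronecker powers are independent and the vectors $\pi_Ea_r$ are nonzero, so every $\lambda_r$ vanishes. This proves statement 2.

Applying $\pi_U$ in all modes sends $T$ into $\operatorname{Sym}^L(W/U)$, which has dimension $\beta$. Thus the tensors $T$ that lie in $\mathcal M_U$ form a space of dimension at least $|J|-\beta$. This space meets $\mathcal M(E)$ trivially, which proves statement 3. ∎

## 4. Identifiability conditions without full column rank

### 4.1. Deterministic condition

The hypothesis on $S$ will be either of the following:

$$|J|>\mu\operatorname{null}(S_J)\qquad\text{for every dependent }J,\tag{S}$$

$$|J|>\mu'\operatorname{null}(S_J)+\beta\qquad\text{for every dependent }J.\tag{S$'$}$$

To treat them together, let $(\mu_*,\beta_*)$ denote $(\mu,0)$ in the first case and $(\mu',\beta)$ in the second.

**Lemma 4.1.** *Assume (G), and (S) or (S′). Then $W$ is the only subspace $E\supseteq U$ with $\dim E\le R$ and $\phi(E)\ge\dim E$.*

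**Proof.** Let $E\ne W$ be such a subspace, of dimension $q$. It does not contain $W$, so Lemma 3.2 provides a dependent set $J$ and an integer $i$. Put

$$j=\dim(E+W)-R=i-(R-q),$$

so that $0\le j\le i\le\kappa$. Lemma 3.2 and (6) give

$$q+|J|\le\phi(E+W)\le R+\mu_*j+\beta_*.$$

Since $\mu_*\ge1$, it follows that

$$|J|\le(i-j)+\mu_*j+\beta_*\le\mu_*\operatorname{null}(S_J)+\beta_*.$$

This contradicts the hypothesis on $S$. ∎

**Theorem 4.2.** *Consider the factorization (1) subject to the constraints (2). If*

$$\begin{cases}G_{\mathrm{MEC}}\text{ has full column rank},\\ S\text{ satisfies (S) or (S}'),\end{cases}\tag{8}$$

*then the factorization is unique. The hypothesis on $S$ holds in particular if $k_S\ge R-h$ for an integer $h\geq0$ that satisfies (3).*

**Proof.** A subspace spanned by $q$ independent vectors of $\mathcal V$ contains $q$ independent tensors $a^{\circ L}$ in the sense of $\mathcal M(\cdot)$, so its value of $\phi$ is at least $q$. Lemma 4.1 therefore excludes the subspace $\widehat W$ of Lemma 2.2.

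If $k_S\ge R-h$, then $\kappa\le h$, and every dependent $J$ has $\operatorname{rank}(S_J)\ge R-h$. Hence

$$|J|-\mu_*\operatorname{null}(S_J)=\operatorname{rank}(S_J)-(\mu_*-1)\operatorname{null}(S_J)\ge R-\mu_*h.$$

The two inequalities in (3) now give (S) and (S′), respectively. ∎

If $S$ has full column rank, there is no dependent set, and (8) is the hypothesis of Theorem 2.1.

### 4.2. Condition for a generic factor $S$

For a subspace $E$, let $\Sigma_q(E)$ be the set of $q$-dimensional subspaces of $E$ that are spanned by vectors of $\mathcal V$. It is a constructible subset of a Grassmannian.

**Lemma 4.3.** *Assume (4). Suppose that for every $j\ge1$, either $jK>R\delta$, or*

$$\dim\Sigma_q(E)<j(K-\delta)+R-q\tag{9}$$

*for all $q\le R$ and all $E\supseteq W$ of dimension $R+j$. Then (1) is unique for generic $S\in\mathbb C^{K\times R}$.*

**Proof.** We classify the subspaces $\widehat W$ of Lemma 2.2 by $q=\dim\widehat W$ and $j=\dim(\widehat W+W)-R$. If $j=0$, then $\widehat W$ is spanned by a proper subset of the columns of $A$, and $S$ has a zero column. This is not generic.

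Fix $q$ and $j\ge1$. The family of all such $\widehat W$ has dimension at most $q\delta$. Moreover, $E=\widehat W+W$ is obtained by adjoining $j$ vectors of $\mathcal V$ to $W$. So $E$ varies in a family of dimension at most $j\delta$, and $\widehat W\in\Sigma_q(E)$.

Put $i=j+R-q$. Under either alternative of the hypothesis, the family of the $\widehat W$ has dimension less than $jK+R-q\le iK$.

The subspace $\widehat W\cap W$ has codimension $i$ in $W$. For a fixed $\widehat W$, the matrices $S$ with $\operatorname{range}(AS^T)\subseteq\widehat W$ therefore form a space of dimension $(R-i)K$. Their union over the family is constructible of dimension less than $RK$. There are finitely many pairs $(q,j)$, so the result follows. ∎

**Lemma 4.4.** *For every subspace $E$, we have $\dim\Sigma_q(E)\le\phi(E)-q$.*

**Proof.** The tensors $\sum_{r=1}^qy_r^{\circ L}$, with independent $y_r\in E\cap\mathcal V$, form a constructible subset of $\mathcal M(E)$. The map $T\mapsto\operatorname{range}(T)$ sends this subset onto $\Sigma_q(E)$. Every fiber has dimension at least $q$, because the $y_r$ can be scaled separately. ∎

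**Theorem 4.5.** *Let $G_{\mathrm{MEC}}$ have full column rank. Then (1) is unique for generic $S\in\mathbb C^{K\times R}$ in each of the following cases:*

1. $K>\delta+\mu$;
2. $L=2$ *and* $K>\delta+\mu'+\tfrac12+\sqrt{R\delta/2}$;
3. $\delta=0$ *and* $K\ge1$.

**Proof.** We apply Lemma 4.3. In case 1, Lemma 4.4 and (6) give (9).

In case 2, the inequality $jK\le R\delta$ implies $j\le\sqrt{2R\delta}$. For such $j$, Lemma 4.4 and (6) give

$$\dim\Sigma_q(E)\le R-q+j\Big(\mu'+\frac{j+1}2\Big)<R-q+j(K-\delta).$$

In case 3 we have $jK>R\delta$ for all $j\geq1$. ∎

Case 3 is elementary. It applies to BMF, for which $\mathcal V$ consists of the multiples of binary vectors.

## 5. Algorithm for a rank-deficient factor

### 5.1. The range of $A$ as a maximizer

For $\lambda>0$ and a subspace $F$, consider the problem

$$\text{maximize}\quad f(E)=\phi_F(E)-\lambda\dim E\quad\text{over all subspaces }E\supseteq U.\tag{10}$$

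**Lemma 5.1.** *Assume (8) and $\kappa\ge1$. Take $F=\mathbb C^I$ under (S), and $F=U$ under (S′). Put*

$$\nu=\min_{J\text{ dependent}}\frac{|J|-\beta_*}{\operatorname{null}(S_J)}.$$

*Then $\mu_*<\nu\le I$. For every $\lambda$ with $\mu_*<\lambda<\nu$, the unique solution of (10) is $W$.*

**Proof.** The bounds on $\nu$ follow from the hypothesis and from $|J|\le R\le I$. If $E$ does not contain $W$, then Lemma 3.2 gives

$$f(E+W)-f(E)\ge|J|-\beta_*-\lambda\operatorname{null}(S_J)>0.$$

If $E$ strictly contains $W$, then (5) or (7) gives $f(E)-f(W)\le(\mu_*-\lambda)(\dim E-R)<0$. ∎

**Lemma 5.2.** *Let $\lambda=p/q$ with positive integers $p$ and $q$. Given bases of $U$ and $\mathcal M_F$, a solution of (10) can be computed with a number of arithmetic operations polynomial in $I^L$, $p$ and $q$.*

**Proof.** For a subspace $\mathcal N\subseteq\mathcal M_F$, put

$$E(\mathcal N)=U+\sum_{T\in\mathcal N}\operatorname{range}(T).$$

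We have $\phi_F(E(\mathcal N))\ge\dim\mathcal N$, and $E(\mathcal M_F(E))\subseteq E$ whenever $E\supseteq U$. Thus, if $\mathcal N$ maximizes $q\dim\mathcal N-p\dim E(\mathcal N)$, then $E(\mathcal N)$ solves (10).

Consider the linear maps $(\mathcal M_F)^q\to(\mathbb C^I/U)^p$ that select one column of one of the $q$ arguments, reduce it modulo $U$, and place it in one of the $p$ outputs. Let $\mathcal B$ be their span.

For a subspace $\mathcal Z\subseteq(\mathcal M_F)^q$, let $\mathcal N$ be the sum of its $q$ coordinate projections. Then $\mathcal Z\subseteq\mathcal N^q$ and $\mathcal B(\mathcal Z)=(E(\mathcal N)/U)^p$. Consequently,

$$\dim\mathcal Z-\dim\mathcal B(\mathcal Z)\le q\dim\mathcal N-p\dim E(\mathcal N)+p\dim U,$$

with equality for $\mathcal Z=\mathcal N^q$. A maximizer $\mathcal Z$ supplied by Theorem 2.3 therefore yields a maximizer $\mathcal N$. ∎

### 5.2. Computation of the factorization

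The algorithm is given only $X$ and the constraints. It needs neither $R$ nor the growth rates.

**Algorithm 1.**

1. Compute bases of $U$, $\mathcal M$ and $\mathcal M_U$.
2. Solve (10) for $F\in\{\mathbb C^I,U\}$ and $\lambda=p/(2I^2)$, $p=1,\dots,2I^3$. List the solutions, together with $U$.
3. Among the listed subspaces with $\phi(E)\ge\dim E$, select one of least dimension.
4. Apply the algorithm of Theorem 2.1 to a basis matrix of this subspace, obtaining $A$.
5. Solve $X=AS^T$ for $S$.

**Theorem 5.3.** *If (8) holds, then Algorithm 1 returns the factorization (1), up to scaling and permutation. It uses one EVD and a number of arithmetic operations polynomial in $I^L$, $N$ and $K$.*

**Proof.** If $\kappa=0$, then $W=U$ is listed. Otherwise, $\mu_*$ and $\nu$ are distinct fractions with denominators at most $I$. They differ by at least $1/I^2$, so some $\lambda$ in Step 2 lies strictly between them. By Lemma 5.1, $W$ is again listed.

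By Lemma 4.1, Step 3 selects $W$. A basis matrix of $W$ has the form $A\widetilde S^T$ with $\widetilde S$ nonsingular, so Theorem 2.1 applies in Step 4. The operation count follows from Lemma 5.2. ∎

*Remark.* Given $A$, Lemma 5.2 with $W$ in place of $U$ decides whether $\mu\le p/q$, and likewise for $\mu'$. Only $p\le I^L$ and $q\le I$ need be tried, so both rates are computable in polynomial time for fixed $L$.

Condition (S) can then be checked by submodular minimization [20]. Indeed, it asks that $\mu\operatorname{rank}(S_J)-(\mu-1)|J|$ be positive on all nonempty sets $J$. We do not claim a polynomial-time test for (S′).

## 6. Applications

In Sections 6.1 and 6.2 we consider the CPD of an $n\times n\times K$ tensor. Thus $\mathbb C^I=\mathbb C^n\otimes\mathbb C^n$ and $a_r=b_r\otimes c_r$, the set $\mathcal V$ consists of the matrices of rank at most one, $L=2$, and $\delta=2n-2$.

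### 6.1. Application: CPD with an arbitrary third factor

The next proof, like that of [6], establishes a generic property at a sparse specialization.

**Theorem 6.1.** *Let $P=\lfloor n/2\rfloor$, $R\le P^2$ and $g=\lceil R/P\rceil$. For generic $B,C\in\mathbb C^{n\times R}$, the matrix $A=B\odot C$ satisfies (G) and $\mu'\le2g$. For such $B$ and $C$, the CPD is therefore unique and computable in polynomial time for every $S$ with $k_S\ge R-h$, provided that*

$$2gh+\frac{h(h+1)}2<R.\tag{11}$$

**Proof.** *Step 1: Reduction to one example.* Restrict to the open set of pairs $(B,C)$ for which $A$ has full column rank. For each $j\ge0$, the conditions

$$E\supseteq W,\qquad \dim E=R+j,\qquad \phi_W(E)>R+2gj$$

define a closed set of triples $(B,C,E)$. Since the Grassmannian is projective, its projection to the pairs $(B,C)$ is closed. It suffices to find one pair outside all these projections. The case $j=0$ accounts for (G).

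*Step 2: The example.* Write $\mathbb C^n=H_1\oplus\cdots\oplus H_P$ with $\dim H_p\ge2$, and call $H_p\otimes H_q$ the *cell* $(p,q)$. Select $R$ distinct cells $(p_r,q_r)$ with at most $g$ in each row and each column, by filling cyclic diagonals of the $P\times P$ array.

Choose pairwise noncollinear vectors $b_r\in H_{p_r}$, and pairwise noncollinear vectors $c_r\in H_{q_r}$. The $a_r$ lie in different cells, so they are independent. Put $Z_r=b_r\otimes\mathbb C^n+\mathbb C^n\otimes c_r$.

Define the symmetric bilinear map

$$\Phi(x\otimes y,\,x'\otimes y')=(x\wedge x')\otimes(y\wedge y').$$

This is the rank-one detecting map of [3]. A symmetric matrix $\sum_s(u_sw_s^T+w_su_s^T)$ belongs to $\mathcal M$ exactly when $\sum_s\Phi(u_s,w_s)=0$. We claim that

$$\text{the vectors }\Phi(a_r,a_s),\ r<s,\text{ are independent},\tag{12}$$

$$\sum_r\Phi(a_r,t_r)=0\quad\Longrightarrow\quad t_r\in Z_r+W\text{ for all }r.\tag{13}$$

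*Step 3: Proof of the claims.* The target of $\Phi$ is the direct sum of the pieces $(H_p\wedge H_{p'})\otimes(H_q\wedge H_{q'})$, with $p\le p'$ and $q\le q'$. After splitting each $t_r$ into its cell components, we may prove both claims one piece at a time.

A given piece involves only those $r$ whose cells lie in $\{p,p'\}\times\{q,q'\}$. At most two of these cells share a row or a column. Hence the corresponding $b_r$ are independent, and so are the corresponding $c_r$.

Choose bases in which these vectors are $b_r=e_r$ and $c_r=e_r$. Then $\Phi(a_r,a_s)=(e_r\wedge e_s)\otimes(e_r\wedge e_s)$, which proves (12).

For $k,l\ne r$, the basis vector $(e_r\wedge e_k)\otimes(e_r\wedge e_l)$ can occur in $\Phi(a_s,t_s)$ only if $s=r$ or $s=k=l$. Thus, outside row $r$ and column $r$, the relevant component of $t_r$ can be nonzero only at diagonal positions $(s,s)$ belonging to the other involved indices. These positions represent the vectors $a_s$, which proves (13).

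*Step 4: The growth rate.* Claim (12) gives (G). Now let $E\supseteq W$ have dimension $R+j$. Every $T\in\mathcal M_W(E)$ can be written as

$$T=\sum_r(a_rt_r^T+t_ra_r^T),\qquad t_r\in E.$$

The classes $\pi_Wt_r$ are determined by $T$, and they all vanish exactly when $T\in\mathcal M(W)$. By (13),

$$\phi_W(E)-R\le\sum_r\dim(\pi_WZ_r\cap\pi_WE).$$

The space $\mathbb C^I/W$ is the direct sum of the images of the cells. Take coordinates adapted to this sum, and mark $j$ coordinates that determine the vectors of $\pi_WE$.

The subspace $\pi_WZ_r$ is supported on the cells in row $p_r$ or column $q_r$. The $r$-th summand above is therefore at most the number of marked coordinates in those cells. Each marked coordinate is counted at most $2g$ times, so $\mu'\le2g$. The last assertion follows from Theorems 4.2 and 5.3. ∎

For even $n\ge6$ and $R=n^2/4$, inequality (11) holds for all $h\le n/5$. No result of this form can allow $h=n$. To see this, let the rows of $S$ be a basis of $\ker(C)$. Since $k_C=n$, we have $k_S=R-n$. Since $CS^T=0$, adding one common vector to all the $b_r$ leaves $X$ unchanged.

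For comparison, the compound matrix condition of [9] requires $\binom nm^2\ge\binom Rm$ with $m=\kappa+2$. At $R=n^2/4$ this bounds $\kappa$ by an absolute constant. Its relaxation in [10] has cost exponential in $\kappa$, and the guarantees in [5, 6] require $\kappa=0$. Uniqueness alone can also be approached through condition $(\mathrm U_m)$ below. The point of Theorem 6.1 is the polynomial-time algorithm.

### 6.2. Application: CPD with a generic third factor

For $2\le m\le R$, condition $(\mathrm U_m)$ of [8] reads

$$\operatorname{rank}\big(B\operatorname{Diag}(d)C^T\big)<m\quad\Longrightarrow\quad\omega(d)<m.$$

It holds whenever the Khatri–Rao product of the $m$-th compound matrices of $B$ and $C$ has full column rank. By [8, Corollary 1.23], it gives uniqueness for generic $S$ when $K\ge R-m+2$.

We use the following theorem of Edmonds [21]. If $x\geq0$ satisfies $\sum_{r\in J}x_r\le\operatorname{rank}(J)$ for all $J$ in each of two matroids, then $x$ is a convex combination of indicator vectors of sets that are independent in both.

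**Theorem 6.2.** *Let $B,C\in\mathbb C^{n\times R}$ satisfy $(\mathrm U_m)$. If*

$$K\ge\frac R{m-1}+4n,$$

*then the CPD with factors $B$, $C$ and $S$ is unique for generic $S\in\mathbb C^{K\times R}$.*

**Proof.** Put $k=m-1$. For $0\le l\le k$, a matrix $B\operatorname{Diag}(d)C^T$ of rank at most $l$ has $\omega(d)\le l$. Otherwise, making at most $k-l$ further entries of $d$ nonzero would violate $(\mathrm U_m)$. In particular, (4) holds, and the matrices of rank at most $l$ in $W$ form a set of dimension at most $l$.

By Lemma 4.3 it suffices to prove that

$$\dim\Sigma_q(E)\le j(R/k+2n)\tag{14}$$

for $q\le R$ and $E\supseteq W$ of dimension $R+j$.

Let $Y_1,\dots,Y_q$ be irreducible components of $E\cap\mathcal V$, repetitions allowed, from which independent vectors $y_r=u_r\otimes v_r\in Y_r$ can be drawn. Write $\dim Y_r=d_r+1$. These components contribute a subset of $\Sigma_q(E)$ of dimension at most $\sum_rd_r$.

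We may take $y_r$ to be a smooth point of $Y_r$. Its tangent space $T_r$ contains $y_r$ and lies in $u_r\otimes\mathbb C^n+\mathbb C^n\otimes v_r$.

*Step 1: At most $k$ components.* For an index set $Q'$, let $\rho(Q')$ be the dimension of the space of relations $\sum_{r\in Q'}t_r=0$ with $t_r\in T_r$. Suppose that $|Q'|\le k$.

The closure of $\sum_{r\in Q'}Y_r$ is an irreducible cone in $E$, and its elements have rank at most $|Q'|$. Its intersection with $W$ has dimension at most $|Q'|$, so the cone has dimension at most $j+|Q'|$. Its dimension is also at least $\dim\sum_{r\in Q'}T_r$. Hence

$$\sum_{r\in Q'}d_r\le j+\rho(Q').\tag{15}$$

*Step 2: Sets with independent factors.* Let $Q$ be a set on which the $u_r$ are independent and the $v_r$ are independent. Put $D(Q)=\sum_{r\in Q}d_r$, and choose bases with $u_r=e_r$ and $v_r=e_r$ for $r\in Q$.

Each $t_r\in T_r$ is supported on row $r$ and column $r$. A relation on $Q$ therefore has $(t_r)_{rr}=0$, and it is determined by the coordinates

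$$(t_r)_{rs}=-(t_s)_{rs},\qquad r,s\in Q,\ r\ne s.$$

Select a set $\Pi$ of ordered pairs $(r,s)$ whose coordinates form a basis of the dual of the relation space.

The selected coordinates that involve $r$ are independent functions of $t_r$, and $t_r$ ranges in a space of dimension at most $d_r$. Each pair involves two indices, so $2|\Pi|\le D(Q)$. A relation supported on $Q'\subseteq Q$ has zero coordinates outside $Q'\times Q'$. Thus $\rho(Q')\le|\Pi\cap(Q'\times Q')|$.

If $|Q|\le k$, then (15) gives $D(Q)\le2j$. Otherwise put $x=k/|Q|$, and average (15) over the $k$-element subsets of $Q$. This yields

$$xD(Q)\le j+\tfrac12x^2D(Q),$$

and so $D(Q)\le j(1+x)/x$. In both cases,

$$D(Q)\le j(|Q|/k+2).\tag{16}$$

*Step 3: All components.* Since the $y_r$ are independent, every index set $J$ satisfies $|J|\le n\dim\operatorname{span}\{u_r:r\in J\}$. The same holds for the $v_r$. By Edmonds' theorem, the vector $(1/n,\dots,1/n)$ is a convex combination of indicator vectors of sets $Q$ as in Step 2.

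Averaging (16) with these weights gives $\sum_rd_r\le j(q/k+2n)$. This proves (14). ∎

The next result shows that the leading term is sharp. It also shows that $(\mathrm U_m)$ can hold with $m$ of order $n$ and $R$ of order $n^2$. In that range Theorem 6.2 needs only $K=O(n)$.

**Proposition 6.3.** *Let $m\geq2$, $n\ge3m-1$ and $2n\le R\le(n-m+1)^2$. There are $B,C\in\mathbb C^{n\times R}$ satisfying $(\mathrm U_m)$ for which the $R$-term decomposition is not unique for any $S$ with $K<R/(m-1)$ rows.*

**Proof.** Put $k=m-1$ and $n'=R+k+1-n$, so that $n'\geq n$. Let $v_l(z)=(1,z,\dots,z^{l-1})^T$. Choose distinct numbers $z_r$ and a generic $\Theta\in\mathbb C^{n\times n'}$, and set $b_r=v_n(z_r)$ and $c_r=\Theta v_{n'}(z_r)$. Then

$$B\operatorname{Diag}(d)C^T=H(d)\Theta^T,\qquad H(d)=\sum_rd_rv_n(z_r)v_{n'}(z_r)^T.$$

If $w=\omega(d)>k$, Sylvester's inequality gives

$$\operatorname{rank}H(d)\ge\min(w,n)+\min(w,n')-w>k.$$

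For a fixed $H$ of rank $\rho>k$, the condition $\operatorname{rank}(H\Theta^T)\le k$ has codimension $(\rho-k)(n-k)$ in $\Theta$. The matrices $H(d)$ of rank $\rho$ form a cone. For $\rho<n$ its dimension is at most $2\rho$, since these are Hankel matrices and lie on the cone over the $\rho$-th secant variety of a rational normal curve [22, Proposition 9.7]. For $\rho=n$ its dimension is at most $R$.

The hypotheses give $(\rho-k)(n-k)\ge2\rho$ and $(n-k)^2\ge R$. Scaling $H$ does not change the condition on $\Theta$, so the exceptional $\Theta$ form a set of positive codimension. Hence $(\mathrm U_m)$ holds.

Finally, $X$ is a linear function of $\sum_rv_{R+k}(z_r)s_r^T$. This matrix has $(R+k)K$ entries and depends on $R+RK$ parameters. If $kK<R$, the fiber through $(z,S)$ has positive dimension at that point. Distinct nodes and this matrix determine $S$, so the nodes move along the fiber. This gives other decompositions, unless some $s_r$ is zero, in which case fewer terms suffice. ∎

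### 6.3. Application: Multidimensional harmonic retrieval

Let $\Omega=\{0,\dots,n-1\}^d$, $I=n^d$ and $a_r=(z_r^\alpha)_{\alpha\in\Omega}$, where $z_r\in(\mathbb C\setminus\{0\})^d$. The constraints are

$$a_\alpha a_\gamma=a_{\alpha'}a_{\gamma'}\qquad\text{whenever }\alpha+\gamma=\alpha'+\gamma'.$$

They define the cone over a Segre–Veronese variety, with $\delta=d$. The space $\mathcal M$ consists of the matrices $(y_{\alpha+\gamma})_{\alpha,\gamma\in\Omega}$.

**Theorem 6.4.** *Let $1\le s<n$. Suppose that for each $k=1,\dots,d$, the rows of $A$ with $\alpha_k<n-s$ have rank $R$. Then (G) holds and*

$$\mu\le t:=1+(2^d-1)\Big\lceil\frac{n-1}s\Big\rceil.$$

*Consequently, (1) is unique and computable in polynomial time for every $S$ with $k_S>R-R/t$. It is unique for generic $S$ if $K>d+t$.*

**Proof.** Join the $2^d$ corners of $\Omega$ by a spanning tree of edges of the cube, and divide each edge into integer steps of length at most $s$. This gives a set $\Gamma\subseteq\Omega$ with at most $t$ points.

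Let $T=(y_{\alpha+\gamma})\in\mathcal M$ have its columns indexed by $\Gamma$ in $W$. For $\gamma\in\Gamma$ we can write

$$y_{\alpha+\gamma}=\sum_r\lambda_{\gamma r}z_r^{\alpha+\gamma},\qquad\alpha\in\Omega.$$

Suppose that $\gamma$ and $\gamma'=\gamma+ue_k$ both lie in $\Gamma$, with $1\le u\le s$. The two expansions apply to $y_{\alpha+\gamma'}$ for every $\alpha$ with $\alpha_k<n-s$. The rank hypothesis then gives $\lambda_{\gamma r}=\lambda_{\gamma'r}$.

Thus the coefficients do not depend on $\gamma\in\Gamma$. Since $\Gamma$ contains the corners, $\Omega+\Gamma=\Omega+\Omega$. Hence $T=\sum_r\lambda_ra_ra_r^T$.

For $E\supseteq W$, the map $\mathcal M(E)\to(E/W)^\Gamma$ that extracts these columns therefore has a kernel of dimension $R$. This gives $\phi(E)\le R+t(\dim E-R)$. The conclusions follow from Theorems 4.2, 4.5 and 5.3. ∎

For generic $z_r$, the rank hypothesis holds with $R=(n-s)n^{d-1}$. Take this value of $R$, with $s<n/2$. Then $t\le2^{d+1}n/s$, and the algorithm succeeds for every $S$ with

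$$R-k_S<2^{-d-2}(I-R).$$

This is optimal up to the factor $2^{-d-2}$. Indeed, let $\widehat W$ be spanned by $R$ further generic exponentials. Any $I-R$ columns of $A$ are independent modulo $\widehat W$. If $X$ is a basis matrix of $W\cap\widehat W$, then $X=AS^T$ with $k_S=R-(I-R)$, and $X$ has a second factorization.

By comparison, spatial smoothing with a rectangular subarray of at least $R$ points has at most $(s+1)^d$ shifts. Combined with the Kruskal rank inequality of [23], it covers only $R-k_S<(s+1)^d$. For fixed $d\ge2$ and $s=o(n)$, this is of smaller order than $I-R=sn^{d-1}$.

## 7. Conclusion

The uniqueness theorem and the EVD-based algorithm of [1] extend to rank-deficient $S$, provided that the dependencies among its columns are sparse relative to a growth rate of $A$. The unobserved range of $A$ is then the unique maximizer of a function that can be optimized through shrunk subspaces. In the ranges of Sections 6.1 and 6.3, the admissible loss of Kruskal rank has the optimal order.

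Three limitations remain. The conditions for generic $S$ establish uniqueness but provide no efficient algorithm. We have not shown that (S) or (S′) admits rank deficiency for BMF or for the binary weighted CPD of [1]. Finally, the analysis assumes exact data.

## References

[1] M. Sørensen, L. De Lathauwer, N. D. Sidiropoulos, Bilinear factorizations subject to monomial equality constraints via tensor decompositions, Linear Algebra Appl. 621 (2021).

[2] T. Jiang, N. D. Sidiropoulos, Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints, IEEE Trans. Signal Process. 52 (2004) 2625–2636.

[3] L. De Lathauwer, A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization, SIAM J. Matrix Anal. Appl. 28 (2006) 642–666.

[4] I. Domanov, L. De Lathauwer, Generic uniqueness of a structured matrix factorization and applications in blind source separation, IEEE J. Sel. Top. Signal Process. 10 (2016) 701–711.

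[5] N. Johnston, B. Lovitz, A. Vijayaraghavan, Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond, Proc. FOCS 2023; arXiv:2212.03851.

[6] J. Dastidar, T. Weicht, A. S. Wein, Improving the threshold for finding rank-1 matrices in a subspace, arXiv:2504.17947.

[7] J. B. Kruskal, Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics, Linear Algebra Appl. 18 (1977) 95–138.

[8] I. Domanov, L. De Lathauwer, On the uniqueness of the canonical polyadic decomposition of third-order tensors, Part II: Uniqueness of the overall decomposition, SIAM J. Matrix Anal. Appl. 34 (2013) 876–903.

[9] I. Domanov, L. De Lathauwer, Canonical polyadic decomposition of third-order tensors: reduction to generalized eigenvalue decomposition, SIAM J. Matrix Anal. Appl. 35 (2014) 636–660.

[10] I. Domanov, L. De Lathauwer, Canonical polyadic decomposition of third-order tensors: relaxed uniqueness conditions and algebraic algorithm, Linear Algebra Appl. 513 (2017) 342–375.

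[11] S. Sivan, Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization, arXiv:2609.13693.

[12] B. Lovitz, F. Petrov, A generalization of Kruskal's theorem on tensor decomposition, Forum Math. Sigma 11 (2023).

[13] P. K. Kothari, A. Moitra, A. S. Wein, Overcomplete tensor decomposition via Koszul–Young flattenings, Proc. FOCS 2025; arXiv:2411.14344.

[14] M. Hardt, A. Moitra, Algorithms and hardness for robust subspace recovery, Proc. COLT 2013.

[15] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan, Smoothed analysis in unsupervised learning via decoupling, Proc. FOCS 2019.

[16] C. Chindris, D. Kline, Simultaneous robust subspace recovery and semi-stability of quiver representations, arXiv:2003.02962.

[17] G. Ivanyos, Y. Qiao, K. V. Subrahmanyam, Constructive non-commutative rank computation is in deterministic polynomial time, Comput. Complexity 27 (2018); arXiv:1512.03531.

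[18] C.-Y. Cheng, A deterministic algorithm for Harder–Narasimhan filtrations for representations of acyclic quivers, Algebra Number Theory 18 (2024).

[19] M. Wax, I. Ziskind, On unique localization of multiple sources by passive sensor arrays, IEEE Trans. Acoust. Speech Signal Process. 37 (1989) 996–1000.

[20] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, J. Combin. Theory Ser. B 80 (2000) 346–355.

[21] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 69–87.

[22] J. Harris, Algebraic Geometry: A First Course, Springer, 1992.

[23] N. D. Sidiropoulos, X. Liu, Identifiability results for blind beamforming in incoherent multipath with small delay spread, IEEE Trans. Signal Process. 49 (2001) 228–236.
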